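\documentclass[english]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Li}{\Lambda_{\mathrm{ind}}}
\newcommand{\Ls}{\Lambda_{\mathrm{sec}}}
\newcommand{\Lp}{\Lambda_{\mathrm{pub}}}
\newcommand{\br}{\operatorname{br}}
\newcommand{\Adv}{\operatorname{Adv}}

\begin{document}

\title{Leaky Deception across Many Links: A Composition Law for Colluding Senders and Binary Detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signaling games with evidence describe one sender whose lies trigger a noisy alarm. Most reports, however, pass through several hands. We study a fair binary type that is relayed by senders who collude, may lie without limit, and want the receiver to guess wrongly. Each link has its own independent binary detector, which is informative but makes both kinds of error. The receiver sees all alarms but only the final messages. We prove that 1) when alarms are hidden from the senders, the information that they cannot remove from a chain is within a factor of four of a product of explicit constants, one per link, for any length and any detectors; 2) when alarms are public and detectors are identical, a second explicit constant gives the exact rate of decay; 3) with identical detectors, these constants give the best possible branching-number conditions that guarantee reconstruction on all bounded-degree trees; and 4) both constants agree with the Kesten--Stigum value for independent lying if and only if the detector has equal error rates. The constant for hidden alarms is the escape rate of a quadratic map of the plane.
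\end{abstract}

\section{Introduction}

People and machines often act on hearsay. Intelligence passes through intermediaries, sensor readings pass through gateways, and an intruder learns about a distant host from the hosts in between. Any intermediary may alter what it heard, and several may serve the same interest.

\subsection{Leaky Deception on One Link}

Pawlick, Colbert, and Zhu \cite{pcz} added a lie detector to cheap talk \cite{cs}. The detector raises an alarm with probability $\alpha$ after a true message and with probability $\beta$ after a false one. They solved the binary game and described detectors by a quality $J=\beta-\alpha$ and an aggressiveness $G=\alpha+\beta-1$. Their numerical results favor the \emph{equal-error-rate} (EER) design $G=0$. They closed by proposing the study of deception over several links of a network.

\subsection{From One Link to Many}

Random noise composes simply, because correlations multiply along a path. Strategic noise is harder. Colluding senders can use any of the $2^n$ patterns of lies on a chain of $n$ links, with any joint distribution. One lie can undo another, and the senders can arrange for the traces of different patterns to cancel. The receiver can respond by seeking corroboration along other paths.

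How much corroboration does he need? Does a single number describe what a detector contributes to a network? Do the senders gain from colluding, or from watching the alarms? We answer these questions for binary types and binary detectors.

\subsection{Contributions}

\begin{enumerate}
\item We find a constant $\Ls(\alpha,\beta)$ such that, with secret alarms, the information guaranteed by any chain lies between $\prod_i\Ls(\alpha_i,\beta_i)^{-1}$ and four times this product (Theorem \ref{thm:sec}).
\item For public alarms and identical detectors, we find the corresponding constant $\Lp$ and a strategy that attains it (Theorem \ref{thm:pub}). In each case, order $\Lambda^n$ separate chains of length $n$ are necessary and sufficient to learn the type (Theorem \ref{thm:par}).
\item For identical detectors, we show that the type can be reconstructed on every bounded-degree tree whose branching number exceeds $\Lambda$. No smaller constant has this property (Theorem \ref{thm:tree}).
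\item We prove that collusion and public alarms each strictly increase the constant unless the detector is EER (Theorem \ref{thm:order}). For other detectors, the classical Kesten--Stigum condition is insufficient even on regular trees (Theorem \ref{thm:reg}).
\end{enumerate}

\subsection{Related Work}

Lie detection on a single link has also been studied by Balbuzanov \cite{bal} and by Ederer and Min \cite{em}. Ambrus, Azevedo, and Kamada \cite{aak} consider chains of strategic intermediaries without detectors. Jackson, Malladi, and McAdams \cite{jmm} ask how many chains a learner needs when messages are altered at random.

Our tree model is a strategic version of broadcasting on trees. If each edge independently preserves the bit with correlation $\rho$, reconstruction has its threshold at branching number $\rho^{-2}$ \cite{ks,brz,ekps}. This is the Kesten--Stigum threshold. We borrow from this literature the use of flows and the subadditivity of $\chi^2$-information \cite{ekps,ab}. Moitra, Perry, and Wein \cite{mpw} showed that an adversary who edits a random tree can move the threshold. Hopkins and Li \cite{hl} study corrupted leaves. In those models an adversary modifies a random process. In ours the adversary chooses every message, and only the detectors are random.

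The passage from a least favorable distribution to a robust estimator is classical \cite{lecam}; Polyanskiy and Wu \cite{pw} develop a $\chi^2$ form of it. Growth rates of iterated bilinear maps were studied by Rote \cite{rote} and Bui \cite{bui}. Our main step is to identify the hearsay problem with such a map. We then show that one family of expressions is extremal for all detectors at once, which makes the answer multiplicative. We know of no earlier composition law for colluding senders with detectors.

Section \ref{sec:model} defines the game, and Section \ref{sec:res} states the results for chains and trees. Section \ref{sec:comp} compares detectors. Section \ref{sec:case} gives an example, and Section \ref{sec:disc} discusses what remains open.

\section{Model}\label{sec:model}

The senders act as one player $S$, who faces a receiver $R$. Table \ref{tab:not} collects the notation.

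\begin{table}
\caption{Summary of Notation}\label{tab:not}
\centering
\begin{tabular}{|c|l|}
\hline
Notation & Meaning\\ \hline\hline
$\theta,\ m_v,\ e_v,\ a$ & Type, message, evidence, action\\ \hline
$s_v$ & Sign of link $v$ ($-1$ for a lie)\\ \hline
$\lambda_s,\ \E_s$ & Law of evidence, and expectation, given signs\\ \hline
$\chi$ & Product of the signs on a chain\\ \hline
$J,\ G$ & $\beta-\alpha$ and $\alpha+\beta-1$\\ \hline
$I$ & Guaranteed information of a chain\\ \hline
$\Li,\ \Ls,\ \Lp$ & Attenuation constants of a detector\\ \hline
\end{tabular}
\end{table}

\subsection{Types, Messages, Evidence, and Actions}

Let $\T$ be a finite tree with root $o$. The root holds a uniform type $m_o=\theta\in\{-1,1\}$, which $S$ knows. Every other vertex $v$ has a parent $v^-$, and we call the edge between them \emph{link} $v$. On this link $S$ chooses a message $m_v\in\{-1,1\}$. The \emph{sign} of the link is $s_v=m_vm_{v^-}$, so $s_v=-1$ means that the link misreports what it received.

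The link then emits evidence $e_v\in\{0,1\}$. Given everything that came before, an alarm ($e_v=1$) has probability $\alpha_v$ if $s_v=1$ and $\beta_v$ if $s_v=-1$. We write $\lambda_+$ and $\lambda_-$ for these two laws. Throughout, $0<\alpha_v<\beta_v<1$.

Links are played in any fixed order in which each link follows those above it. $S$ remembers her choices and may randomize. With \emph{secret alarms} she sees no evidence. With \emph{public alarms} she sees each $e_v$ as soon as it is emitted. Finally, $R$ observes all the evidence and the messages at the leaves, and chooses $a\in\{-1,1\}$. A \emph{chain} is a tree with a single leaf.

\subsection{Utility Functions}

$R$ receives $\theta a$ and $S$ receives $-\theta a$. For one link, this is the game of \cite{pcz} with equal priors and symmetric stakes. Unequal stakes for the two types of $S$ would not change the equilibria, since each type would still minimize the chance of a correct guess.

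\subsection{Equilibrium Concept}

The game is finite and zero-sum, with perfect recall. All Nash equilibria, including the perfect Bayesian ones, therefore give $R$ the same expected utility $\Adv(\T)$. His equilibrium error probability is $P_e=(1-\Adv(\T))/2$.

Call a strategy of $S$ \emph{blind} if it chooses the signs by a rule that does not depend on $\theta$. On a chain, the final message is $\theta\chi$, where $\chi=\prod_is_i$. Against a blind strategy, the task of $R$ is to estimate $\chi$.

\begin{defn}
The \emph{guaranteed information} of a chain is
\[
I=\min\ \E\bigl[\,\E[\chi\mid e_1,\dots,e_n]^2\,\bigr],
\]
where the minimum is over blind strategies. We write $I_{\mathrm{sec}}$ or $I_{\mathrm{pub}}$ according to what $S$ observes.
\end{defn}

\section{Equilibrium Results}\label{sec:res}

We first define the constants. We then treat one chain, several chains, and trees.

\subsection{Attenuation Constants}

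Let $\eta$ be the guaranteed information of one link. Define
\[
\Lambda_0=\frac{1-G^2}{J^2},\qquad \Li=\frac1\eta,\qquad \Lp=\Lambda_0+\frac{2|G|}{J}.
\]
Starting from $\delta_0=0$, also define
\begin{equation}\label{eq:Ls}
\delta_{k+1}=\frac{2(\delta_k+|G|/J)}{\Lambda_0+\delta_k^2},\qquad
\Ls=\prod_{k\ge0}\bigl(\Lambda_0+\delta_k^2\bigr)^{2^{-k-1}}.
\end{equation}
Appendix \ref{ap:sec} shows that $0\le\delta_k<1$, so the product converges.

Two standard tools will be used. The first provides guarantees for $R$. A \emph{score of strength} $r$ is a possibly randomized statistic $f\in[-1,1]$ of his observations such that
\[
\E[\,2\theta f-f^2\,]\ge r
\]
for both values of $\theta$ and every strategy of $S$. Since $2\theta f-f^2=1-(\theta-f)^2$, a real statistic with this property can be clipped to $[-1,1]$. Choosing $a$ with mean $f$ shows that $\Adv\ge r/2$.

\begin{lem}\label{lem:dual}
On a chain, with either kind of alarm,
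\[
I=\max_{\varphi}\ \min\ \E[\,2\chi\varphi-\varphi^2\,].
\]
Here $\varphi$ ranges over real functions of the evidence, and the minimum is over pure blind strategies. Some maximizer has $|\varphi|\le1$. Its product with the final message is a score of strength $I$.
\end{lem}

The second tool provides guarantees for $S$. For a blind strategy on a tree, let $z=\E[\E[\theta\mid\text{observations}]^2]$ denote its \emph{information}.

\begin{lem}\label{lem:sym}
For blind strategies, the following hold.
\begin{enumerate}
\item Every response of $R$ has utility at most $\sqrt z$ and error probability at least $(1-z)/4$.
\item If a tree is attached to the end of a chain and the two are played independently, their informations multiply.
\item If trees with informations $z_j$ are joined at the root and played independently, then $1-z\ge\prod_j(1-z_j)$. In particular, $z\le\sum_jz_j$.
\end{enumerate}
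\end{lem}
\begin{IEEEproof}
See Appendix \ref{ap:tools} for Lemmas \ref{lem:dual}--\ref{lem:sym}.
\end{IEEEproof}

Thus senders who choose their signs independently can reduce the information of $n$ identical links to $\Li^{-n}$, and no further.

\subsection{Links in Series}

\begin{thm}\label{thm:sec}
(Composition Law for Secret Alarms) For every $n$ and all detectors $(\alpha_i,\beta_i)$ on a chain of $n$ links,
\[
\prod_{i=1}^n\frac1{\Ls(\alpha_i,\beta_i)}\ \le\ I_{\mathrm{sec}}\ \le\ 4\prod_{i=1}^n\frac1{\Ls(\alpha_i,\beta_i)}.
\]
\end{thm}
\begin{IEEEproof}
See Appendix \ref{ap:sec}.
\end{IEEEproof}

\begin{rem}
The factor $4$ is paid once for the whole chain. Hence $\ln\Ls$ acts as a link length. Among any set of routes, the shortest has guaranteed information within a factor $4$ of the best.
\end{rem}

\begin{rem}
Put $\nu_+=\alpha(1-\alpha)/J^2$ and $\nu_-=\beta(1-\beta)/J^2$, and let
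\begin{equation}\label{eq:F}
F(y)_s=y_s^2+\nu_s(y_++y_-)^2,\qquad s\in\{+,-\}.
\end{equation}
The proof identifies $\Ls$ with the escape rate $\lim_k\|F^k(1,1)\|^{2^{-k}}$ of this map.
\end{rem}

\begin{thm}\label{thm:pub}
(Public Alarms) For each detector there is a constant $C=C(\alpha,\beta)$ such that a chain of $n$ links with that detector has
\[
\Lp^{-n}\le I_{\mathrm{pub}}\le C\Lp^{-n}\qquad\text{for all }n.
\]
\end{thm}
\begin{IEEEproof}
See Appendix \ref{ap:pub}.
\end{IEEEproof}

\begin{rem}
In the strategy that attains this rate, $S$ eventually uses the sign with the noisier evidence almost all the time. She uses the other sign only when the evidence so far would lead $R$ to the correct conclusion.
\end{rem}

\subsection{Corroboration}

\begin{thm}\label{thm:par}
(Parallel Chains) Let $\T$ consist of chains that meet only at the root, with guaranteed informations $I_1,\dots,I_N$. With either kind of alarm,
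\[
\frac14\prod_j(1-I_j)\le P_e\le\exp\Bigl(-\frac14\sum_jI_j\Bigr),
\]
and $\Adv(\T)\le(\sum_jI_j)^{1/2}$.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{ap:par}.
\end{IEEEproof}

\begin{cor}\label{cor:N}
Suppose that alarms are secret, that all chains consist of $n$ links with the same detector, and that $\Ls^n\ge8$. For $0<\epsilon\le1/16$, the least number $N$ of chains for which $P_e\le\epsilon$ satisfies
\[
\tfrac1{16}\Ls^n\ln(1/\epsilon)\le N\le\bigl\lceil4\Ls^n\ln(1/\epsilon)\bigr\rceil.
\]
\end{cor}
\begin{IEEEproof}
Combine Theorems \ref{thm:sec} and \ref{thm:par}. For the lower bound, $I\le1/2$ gives $1-I\ge e^{-2I}$, and $\ln(1/(4\epsilon))\ge\frac12\ln(1/\epsilon)$.
\end{IEEEproof}

\subsection{Reconstruction on Trees}

In this subsection, trees are infinite, have bounded degree and no leaves, and carry the same detector on every link. Let $|v|$ be the depth of $v$, and let $\T_n$ be the tree cut at depth $n$. We say that $R$ \emph{reconstructs} if $\liminf_n\Adv(\T_n)>0$, and that $S$ \emph{conceals} if $\Adv(\T_n)\to0$.

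We use two properties of the branching number $\br(\T)$, due to Lyons \cite{lyons}. If $0<b<\br(\T)$, there is a \emph{flow} $\omega$ with $\omega(o)>0$ and $0\le\omega(v)\le b^{-|v|}$; that is, $\omega(v)$ equals the sum of $\omega$ over the children of $v$. If $b>\br(\T)$, there are finite sets $\Pi$ that meet every infinite path from the root and have $\sum_{v\in\Pi}b^{-|v|}$ arbitrarily small. The $d$-ary tree has branching number $d$.

\begin{thm}\label{thm:tree}
(Reconstruction against Collusion) Let $\Lambda=\Ls$ for secret alarms and $\Lambda=\Lp$ for public alarms.
\begin{enumerate}
\item If $\br(\T)>\Lambda$, then $R$ reconstructs.
\item For each $b<\Lambda$, there is a tree with $\br(\T)>b$ on which $S$ conceals.
\item If $\br(\T)<\Li$, then $S$ conceals.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix \ref{ap:tree}.
\end{IEEEproof}

\begin{rem}
Part 3 is the classical argument applied to independent lying. Part 1 needs more than the usual weighted vote when alarms are secret. The optimal chain estimator is biased, so $S$ can inflate one branch until it dominates the vote. Our estimator limits this effect by discarding terms at a randomly chosen scale.
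\end{rem}

\begin{rem}
Binary types are essential. Suppose that there are three or more types, and that each detector still tests whether its link changed the message. Fix a type $\theta'$. At depth one, $S$ announces something outside $\{\theta,\theta'\}$, and at all greater depths she announces $\theta'$. The pattern of lies is then the same for every $\theta$. So $R$ learns nothing on $\T_n$ for $n\ge2$, however good the detectors are.
\end{rem}

\section{Comparative Statics}\label{sec:comp}

\subsection{The Value of Collusion and of Public Alarms}

\begin{thm}\label{thm:order}
(Ordering of the Constants) If $G=0$, then $\Li=\Ls=\Lp=J^{-2}$. If $G\ne0$, then
\[
\Lambda_0\le\Li<\Ls<\min\bigl\{\Lp,\ \Lambda_0+\tfrac12\bigr\}.
\]
\end{thm}

Thus equal error rates are exactly what it takes to make collusion worthless at the exponential scale. With secret alarms, Theorem \ref{thm:tree} settles every tree whose branching number lies outside an interval of length less than $1/2$. In particular, it settles the $d$-ary tree for all but at most one $d$. The next result shows that collusion also matters on regular trees.

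\begin{thm}\label{thm:reg}
(Failure of the Kesten--Stigum Condition) Fix an integer $d\ge2$ and a detector with $\Li=d$ and $G\ne0$. For all sufficiently close detectors, $S$ conceals on the $d$-ary tree, even with secret alarms. Some of these detectors have $\Li<d$.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{ap:order} for Theorems \ref{thm:order}--\ref{thm:reg}.
\end{IEEEproof}

\subsection{Detector Design}

Without corroboration, the design advice of \cite{pcz} extends to chains of any length.

\begin{prop}\label{prop:one}
On a single chain, with either kind of alarm, $\Adv=\prod_iJ_i/(1+|G_i|)$.
\end{prop}
\begin{IEEEproof}
See Appendix \ref{ap:pub}.
\end{IEEEproof}

With corroboration, the advice can reverse.

\begin{cor}\label{cor:design}
Fix the quality $J$. With secret alarms, every detector with $|G|\ge J/\sqrt2$ has a smaller attenuation constant than the EER detector. With public alarms, the EER detector minimizes the constant if and only if $J\ge1/3$.
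\end{cor}
\begin{IEEEproof}
In the first case, $\Ls<\Lambda_0+1/2\le J^{-2}$. In the second, $\Lp<J^{-2}$ exactly when $|G|>2J$, and the feasible range is $|G|<1-J$.
\end{IEEEproof}

\section{Case Study}\label{sec:case}

Consider a multi-hop version of the honeypot example in \cite{pcz}. An attacker wants to know whether a remote system is a honeypot. Its status reaches him through gateways that the defender controls. A timing test on each gateway indicates, imperfectly, whether the gateway rewrote the status. Table \ref{tab:num} evaluates our formulas for three tests.

\begin{table}
\caption{Three Detectors (Values Rounded)}\label{tab:num}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$(\alpha,\beta)$ & $J$ & $J/(1+|G|)$ & $\Lambda_0$ & $\Ls$ & $\Lp$\\ \hline\hline
$(0.30,0.90)$ & 0.6 & 0.50 & 2.67 & 2.74 & 3.33\\ \hline
$(0.40,0.60)$ & 0.2 & 0.20 & 25 & 25 & 25\\ \hline
$(0.02,0.22)$ & 0.2 & 0.11 & 10.56 & 10.85 & 18.16\\ \hline
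\end{tabular}
\end{table}

The first row is the detector used in \cite{pcz}. With secret alarms, the defender conceals the status on a binary tree but not on a ternary tree. If she can run the same timing tests and see their outcomes, she conceals it on some trees with branching number above $3.3$.

The other two rows have equal quality. The EER test is better on a single route. When routes have five links and alarms are secret, however, its value of $\Ls^5$ is about $65$ times that of the conservative test. By Corollary \ref{cor:N}, this quantity determines the number of routes needed, up to absolute constants.

\section{Discussion}\label{sec:disc}

Although colluding senders can correlate their lies in exponentially many ways, one constant per detector describes the outcome on a chain. That constant differs from the one for independent noise and from the equilibrium value of the one-link game. Collusion raises it by less than $1/2$ when alarms are secret. Public alarms raise it from $\Lambda_0$ by $2|G|/J$, which can be arbitrarily large. A designer who uses an unbalanced detector therefore has a strong reason to keep its output private.

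Two questions remain open. When $G\ne0$, we have not determined the threshold for a specified tree, such as the regular tree, within the interval $[\Li,\Lambda]$. Also, the proof of Theorem \ref{thm:sec} uses the fact that a function of binary evidence is determined by its two conditional means. We do not know the composition law for detectors with more than two outputs.

\appendices

\section{Duality and Symmetric Channels}\label{ap:tools}

\emph{Lemma \ref{lem:dual}.} For a fixed strategy, $\E[2\chi\varphi-\varphi^2]$ is maximized by $\varphi=\E[\chi\mid e]$, and the maximum is $\E[\E[\chi\mid e]^2]$. Clipping $\varphi$ to $[-1,1]$ cannot lower the objective. The objective is concave in $\varphi$ and linear in the mixture over the finitely many pure blind strategies. The minimax theorem gives the identity.

For each fixed $\theta$, any strategy of $S$ is a rule for choosing signs. If $f$ is the final message times $\varphi$, then $\theta f=\chi\varphi$. So $f$ has strength $I$.

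\emph{Lemma \ref{lem:sym}.} Under a blind strategy, reversing $\theta$ reverses all messages and leaves the evidence unchanged. Let $\rho$ be the absolute value of the posterior mean of $\theta$. Write the sign of that mean as $\theta\xi$, using a fair coin if $\rho=0$. By the symmetry, $(\rho,\xi)$ is independent of $\theta$ and $\E[\xi\mid\rho]=\rho$. The pair $(\rho,\theta\xi)$ is a sufficient statistic, and $z=\E\rho^2$.

The best utility of $R$ is $\E\rho\le\sqrt z$. His least error probability is $\E(1-\rho)/2\ge\E(1-\rho^2)/4$. This proves Part 1.

Placing a chain above the tree replaces $\rho$ by $|\E[\chi\mid e]|\,\rho$, and the two factors are independent. This proves Part 2.

For two trees joined at the root, Bayes' Law gives
\[
\E[1-\rho^2\mid\rho_1,\rho_2]=\frac{(1-\rho_1^2)(1-\rho_2^2)}{1-\rho_1^2\rho_2^2}\ge(1-\rho_1^2)(1-\rho_2^2),
\]
where the fraction is read as $0$ if $\rho_1=\rho_2=1$. Averaging and induction prove Part 3.

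\section{Proof of the Composition Law}\label{ap:sec}

All norms are maximum norms. Inequalities and powers of vectors are taken coordinate by coordinate.

\emph{Step 1: A bilinear map with nonnegative coefficients.} Represent a function $\varphi$ of the evidence by the vector
\[
y(s)=\chi(s)\,\E_s\varphi,\qquad s\in\{-1,1\}^n.
\]
For one link this is a linear bijection, since $\alpha\ne\beta$. For $n$ links it is a tensor product of such bijections. If $y$ and $y'$ represent $\varphi$ and $\varphi'$, define
\[
(y*y')(s)=\E_s[\varphi\varphi'],\qquad \Phi(y)=y*y.
\]
For one link, $y_++y_-=J(\varphi(0)-\varphi(1))$. Writing $\E_s[\varphi\varphi']$ as a product of means plus a covariance gives
\[
(y*y')_s=y_sy'_s+\nu_s(y_++y_-)(y'_++y'_-).
\]
So for one link, $\Phi$ is the map $F$ of Eq. (\ref{eq:F}).

For $n$ links, the alarms are independent given $s$. Hence
\[
(y_1\otimes\dots\otimes y_n)*(y_1'\otimes\dots\otimes y_n')=\bigotimes_i(y_i*y_i').
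\]
Applied to standard basis vectors, this shows that $*$ has nonnegative coefficients. In particular, $\Phi$ is monotone on nonnegative vectors. It also shows that
\[
c_k:=\Phi^k(\one)=\bigotimes_iF_i^k(1,1).
\]
In these coordinates, Lemma \ref{lem:dual} reads
\begin{equation}\label{eq:prog}
I_{\mathrm{sec}}=\max\{\,r:\ 2y\ge y*y+r\one\ \text{ for some }y\,\}.
\end{equation}

\emph{Step 2: The escape rate.} For one link, direct calculation gives
\begin{equation}\label{eq:nu}
1+2(\nu_++\nu_-)=\Lambda_0,\qquad|\nu_+-\nu_-|=|G|/J.
\end{equation}
Write the coordinates of $F^k(1,1)$ as $w_k(1\pm\delta_k)$, with the plus sign on a coordinate that has the larger $\nu_s$. Adding and subtracting the two equations in (\ref{eq:F}) yields the recursion for $\delta_k$ in (\ref{eq:Ls}), together with
\[
w_0=1,\qquad w_{k+1}=w_k^2(\Lambda_0+\delta_k^2).
\]
The recursion keeps $\delta_k\ge0$, and both coordinates are positive, so $\delta_k<1$. Thus $w_k\le\|F^k(1,1)\|\le2w_k$, and $\|F^k(1,1)\|^{2^{-k}}\to\Ls$. This sequence is nondecreasing because $F(y)_s\ge y_s^2$.

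Put $P=\prod_i\Ls(\alpha_i,\beta_i)$. The norm of a tensor product is the product of the norms, so
\begin{equation}\label{eq:ck}
\|c_k\|^{2^{-k}}\uparrow P.
\end{equation}

\emph{Step 3: The upper bound.} Let $(y,r)$ be feasible in (\ref{eq:prog}) with $r>0$, and put $x=y/2$. The vector $y*y$ consists of second moments, so it is nonnegative. Therefore $x\ge(r/4)\one$ and $x\ge\Phi(x)$. Monotonicity gives
\[
x\ge\Phi^k(x)\ge(r/4)^{2^k}c_k\qquad\text{for all }k.
\]
Take norms, raise to the power $2^{-k}$, and let $k\to\infty$. By (\ref{eq:ck}), $rP/4\le1$.

\emph{Step 4: Balanced expressions are extremal.} Let $\mathcal B$ be the set of finite ordered trees in which every vertex has zero or two children. These trees describe expressions and are unrelated to the network. For $B\in\mathcal B$, let $y_B$ be the result of placing $\one$ at each leaf and applying $*$ at each internal vertex. Let $\ell(B)$ be the number of leaves. We claim that
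\begin{equation}\label{eq:kraft}
y_B\le\prod_{j}c_{k_j}^{\,2^{-k_j}},
\end{equation}
where $k_1,k_2,\dots$ are the depths of the leaves of $B$.

We use two inequalities for positive vectors. Since $(x*x')(s)$ is the expectation of a product, Cauchy--Schwarz gives
\[
x*x'\le\Phi(x)^{1/2}\,\Phi(x')^{1/2}.
\]
Since each coordinate of $\Phi$ is a polynomial with nonnegative coefficients, H\"older's inequality gives
\[
\Phi\Bigl(\prod_jx_j^{\,t_j}\Bigr)\le\prod_j\Phi(x_j)^{t_j}\quad\text{if }t_j>0,\ \sum_jt_j=1.
\]
The claim is trivial for a single leaf. Otherwise $y_B=y_{B'}*y_{B''}$. The exponents in (\ref{eq:kraft}) for $B'$ sum to one. So induction, monotonicity, and H\"older's inequality bound $\Phi(y_{B'})$ by the same product with each $c_k$ replaced by $c_{k+1}$. The same holds for $B''$. Cauchy--Schwarz halves the exponents, which proves (\ref{eq:kraft}).

By (\ref{eq:ck}), every factor in (\ref{eq:kraft}) has norm at most $P$. Hence $\|y_B\|\le P^{\ell(B)}$.

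\emph{Step 5: The lower bound.} Put $r=1/P$ and
\[
y=\sum_{B\in\mathcal B}2^{1-2\ell(B)}\,r^{\ell(B)}\,y_B.
\]
The trees with $\ell$ leaves are counted by the Catalan number $\mathrm{Cat}_{\ell-1}$, and $\sum_{\ell\ge1}\mathrm{Cat}_{\ell-1}2^{1-2\ell}=1$. By Step 4, the series converges. Splitting each tree at its root gives
\[
y=\tfrac r2\one+\tfrac12\,y*y.
\]
So $(y,r)$ is feasible in (\ref{eq:prog}), and $I_{\mathrm{sec}}\ge1/P$. This proves Theorem \ref{thm:sec}.

\section{Public Alarms and Single Chains}\label{ap:pub}

Write $V=\Lp$ and define
\[
g(e)=(\alpha+\beta-2e)/J.
\]
Then $\E_sg=s$ and $\E_sg^2=1+4\nu_s$. By (\ref{eq:nu}), $\max_s\E_sg^2=V$. Also $\|g\|=(1+|G|)/J$. The ratio $\kappa=\|g\|/V$ is less than one, because that inequality reduces to $J<1+|G|$.

\emph{Lower bound in Theorem \ref{thm:pub}.} Take $\varphi=V^{-n}\prod_ig(e_i)$. Conditioning one link at a time gives $\E[\chi\varphi]=V^{-n}$ and $\E\varphi^2\le V^{-n}$ under every strategy. Lemma \ref{lem:dual} applies.

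\emph{Upper bound in Theorem \ref{thm:pub}.} Choose a sign $\sigma$ with $\E_\sigma g^2=V$, and put $\gamma=(V-1)/(2V)$. Then
\begin{equation}\label{eq:id}
\sigma\bigl[(1-\gamma)\lambda_\sigma-\gamma\lambda_{-\sigma}\bigr]=g\lambda_\sigma/V.
\end{equation}
Indeed, both sides sum to $\sigma/V$, and both sum to $1$ when multiplied by $g$. The functions $1$ and $g$ span all functions on $\{0,1\}$.

$S$ picks the first sign by a fair coin. After $i$ links, let $\chi_i$ be the product of the signs and $u=u_i=\E[\chi_i\mid e_1,\dots,e_i]$. If $\chi_iu>0$, she uses the sign $-\sigma$ on the next link with probability $2\gamma|u|/(1+|u|)$. In all other cases she uses $\sigma$.

Condition on the evidence so far. The next sign $s$ satisfies
\begin{gather*}
\Pr(s=-\sigma)=\gamma|u|,\\
\E[\chi_i;\,s=-\sigma]=\gamma u,\qquad \E[\chi_i;\,s=\sigma]=(1-\gamma)u.
\end{gather*}
So the next alarm has law
\[
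p=(1-|u|)\lambda_\sigma+|u|\bigl[(1-\gamma)\lambda_\sigma+\gamma\lambda_{-\sigma}\bigr].
\]
By (\ref{eq:id}), the new posterior mean $u'$ satisfies
\[
u'p=\sigma u\bigl[(1-\gamma)\lambda_\sigma-\gamma\lambda_{-\sigma}\bigr]=ug\lambda_\sigma/V.
\]
Comparing the last two displays gives $(1-|u'|)p\ge(1-|u|)\lambda_\sigma$.

Let $h_i=|u_i|/(1-|u_i|)$. Since $0<\alpha<\beta<1$, the variable $h_1$ is bounded by a constant $\bar h$. The preceding formulas give $h_{i+1}\le\kappa h_i$ on every path. They also give
\[
\E[u_{i+1}^2\mid e_1,\dots,e_i]=\frac{u_i^2}{V^2}\sum_e\frac{g(e)^2\lambda_\sigma(e)^2}{p(e)}\le\frac{u_i^2(1+h_i)}{V}.
\]
Therefore $\E u_n^2\le V^{1-n}\exp(\bar h/(1-\kappa))$. This proves Theorem \ref{thm:pub}.

\emph{Proposition \ref{prop:one}.} Let $R$ choose $a$ with mean equal to the final message times $\prod_ig_i(e_i)/\|g_i\|$. He obtains $\prod_i\|g_i\|^{-1}$ against every strategy.

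Conversely, let $S$ choose the signs independently. On each link she picks the probability of lying so that $u=\E[s\mid e]$ vanishes at a value of $e$ that minimizes $|g|$. Then $1=\E[sg]=\E[ug]=\|g\|\,\E|u|$. The best utility of $R$ is the product of the numbers $\E|u|$, which is again $\prod_i\|g_i\|^{-1}$.

\section{Parallel Chains}\label{ap:par}

If $S$ plays minimizing blind strategies independently on the chains, Lemma \ref{lem:sym} gives the lower bound on $P_e$ and the bound on $\Adv$.

For the upper bound on $P_e$, let $f_j$ be a score of strength $I_j$ on chain $j$. Let $R$ choose the sign of $\sum_jf_j$. Fix $\theta$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, every strategy on chain $j$ has
\[
\E e^{-\theta f_j/2}\le1-I_j/4.
\]
With secret alarms, the $f_j$ are independent under each pure strategy, so these bounds multiply.

With public alarms, let $M_j$ be the largest conditional expectation of $e^{-\theta f_j/2}$ that $S$ can still obtain, given the history of chain $j$. Playing a link changes only one $M_j$ and does not increase it in conditional mean. Thus $\prod_jM_j$ is a supermartingale, and the bounds multiply again.

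In both cases, Markov's inequality gives $P_e\le\prod_j(1-I_j/4)\le\exp(-\sum_jI_j/4)$.

\section{Reconstruction Proofs}\label{ap:tree}

A score \emph{at} $v$ means a score for $m_v$ in the subtree rooted at $v$. Let $I_K$ be the guaranteed information of a chain of $K$ links.

\subsection{Combining Scores under Secret Alarms}

\begin{lem}\label{lem:block}
For secret alarms and all $K,N\ge1$, there is $\epsilon_0>0$ with the following property. Suppose that $v$ has at most $N$ descendants $w$ at distance $K$, with scores of strengths $r_w\ge0$. Then $v$ has a score of strength
\[
\min\Bigl\{\epsilon_0,\ \frac{I_K}{100}\sum_wr_w\Bigr\}.
\]
\end{lem}

The essential point is that the constant $100$ depends on neither $K$ nor $N$.

\begin{IEEEproof}
Write $I=I_K$. Let $f_w$ be the given scores, with independent randomization. Let $\varphi_w\in[-1,1]$ be the maximizer of Lemma \ref{lem:dual}, applied to the evidence on the path from $v$ to $w$. Put $Z_w=\varphi_wf_w$.

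Fix $m_v$ and all signs. The $f_w$ are then independent of one another and of the family $(\varphi_w)$. Define
\[
A_w=m_vm_w\E\varphi_w,\quad p_w=\E[m_wf_w],\quad\mu_w=A_wp_w,
\]
and let $\mu=\sum_w\mu_w$. We have $2A_w\ge I+\E\varphi_w^2$ and $2p_w\ge r_w+\E f_w^2$. Consequently,
\begin{equation}\label{eq:mom}
\begin{gathered}
\E[m_vZ_w]=\mu_w,\qquad \E Z_w^2\le4\mu_w,\\
\E f_w^2\le2p_w\le4\mu_w/I,\qquad\mu_w\ge Ir_w/4.
\end{gathered}
\end{equation}

The first statistic is $Y_1=\sum_wZ_w/(4N)$. By Cauchy--Schwarz and (\ref{eq:mom}),
\[
\E[2m_vY_1-Y_1^2]\ge\mu/(4N).
\]

For the second statistic, let $L=\lceil2N^2/I\rceil$ and draw $\tau$ uniformly from $\{2^{-1},\dots,2^{-L}\}$. Let $D_w$ indicate that $|f_{w'}|\le\tau$ for all $w'\ne w$. Put
\[
Y_2=\frac18\sum_wZ_wD_w.
\]
Let $\pi$ be the probability that all $|f_w|$ are at most $2^{-L}$. The indicator $D_w$ is independent of $Z_w$, and $\E D_w\ge\pi$. So the linear and diagonal terms of $\E[2m_vY_2-Y_2^2]$ sum to at least
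\[
\sum_w\Bigl(\frac14-\frac1{16}\Bigr)\mu_w\,\E D_w\ge\frac3{16}\pi\mu.
\]

Now take $w\ne w'$. The product $D_wD_{w'}$ indicates that all scores are at most $\tau$ in absolute value. Given $\tau$, independence yields
\begin{align*}
|\E[Z_wZ_{w'}D_wD_{w'}]|&\le\tau\,\bigl|\E[f_w;\,|f_w|\le\tau]\bigr|\\
&\le\tau p_w+\tau\,\E[|f_w|;\,|f_w|>\tau].
\end{align*}
The possible values of $\tau$ sum to at most $1$, and those below $|f_w|$ sum to at most $2|f_w|$. The average of this bound over $\tau$ is therefore at most
\[
\frac{p_w+2\E f_w^2}{L}\le\frac{10\mu_w}{LI}.
\]
All cross terms together contribute at most $10N\mu/(64LI)\le\mu/(8N)$ to $\E Y_2^2$.

Choose $Y_1$ or $Y_2$ by a fair coin and clip the result. The statistic $f$ so obtained has
\[
\E[2m_vf-f^2]\ge\Bigl(\frac{3\pi}{32}+\frac1{16N}\Bigr)\mu.
\]
By Markov's inequality and (\ref{eq:mom}), $1-\pi\le4^{L+1}\mu/I$. If $\mu\le I4^{-L}/8$, then $\pi\ge1/2$, and the right side is at least $(3/256)I\sum_wr_w$. Otherwise it is at least $\epsilon_0=I4^{-L}/(128N)$. The construction of $f$ did not depend on $m_v$ or on the signs, so the lemma follows.
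\end{IEEEproof}

\subsection{Part 1 of Theorem \ref{thm:tree}}

Choose $b$ with $\Lambda<b<\br(\T)$, and a flow with $\omega(o)>0$ and $\omega(v)\le b^{-|v|}$.

First, let alarms be secret. Choose $K$ with $100\Ls^K\le b^K$. Theorem \ref{thm:sec} gives $I_K/100\ge b^{-K}$. Bounded degree lets us apply Lemma \ref{lem:block} with one $N$ at every vertex. Put $\epsilon_1=\min\{\epsilon_0,\Ls^{-K}\}$.

We claim that each vertex $v$ of $\T_n$ whose depth is a multiple of $K$ has a score of strength $\epsilon_1b^{|v|}\omega(v)$. This number is at most $\epsilon_1$. At the deepest such level, a single path to a leaf provides the score, by Theorem \ref{thm:sec} and Lemma \ref{lem:dual}. (A leaf uses its own message.) At higher levels the claim follows from Lemma \ref{lem:block}, since
\[
b^{-K}\sum_w\epsilon_1b^{|w|}\omega(w)=\epsilon_1b^{|v|}\omega(v)\le\epsilon_0.
\]
Hence $\Adv(\T_n)\ge\epsilon_1\omega(o)/2$ for all $n$.

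Next, let alarms be public. Let $W_v$ be $m_v$ times the product of $g(e)$ over the links from the root to $v$. Put
\[
Z=\sum_{|v|=n}\omega(v)W_v=\omega(o)\theta+\sum_{1\le|v|\le n}\omega(v)(W_v-W_{v^-}).
\]
The differences $W_v-W_{v^-}=W_{v^-}(s_vg(e_v)-1)$ are martingale increments in the order of play. Their second moments are at most $V^{|v|}$. Thus $\E[\theta Z]=\omega(o)$ and
\[
\E Z^2\le\sum_v\omega(v)^2V^{|v|}\le\omega(o)M,\qquad M=\frac1{1-V/b}.
\]
After clipping, $Z/M$ is a score of strength $\omega(o)/M$ for every $n$.

\subsection{Parts 2 and 3 of Theorem \ref{thm:tree}}

Theorems \ref{thm:sec}--\ref{thm:pub} give $I_K\le C\Lambda^{-K}$ with $C$ independent of $K$. For large $K$, put $N=\lfloor\Lambda^K/(2C)\rfloor$. Replace each edge of the $N$-ary tree by a chain of $K$ links. The resulting tree has bounded degree and branching number $N^{1/K}$, which tends to $\Lambda$.

Let $S$ play a minimizing blind strategy independently on each of these chains. Since $NI_K\le1/2$, Lemma \ref{lem:sym} bounds the information of $\T_n$ by $2^{-\lfloor n/K\rfloor}$. This proves Part 2.

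For Part 3, let $S$ play the minimizing one-link strategy independently on every link. Lemma \ref{lem:sym} gives $z_v\le\min\{1,\eta\sum_wz_w\}$, where $w$ runs over the children of $v$. For any finite $\Pi$ that meets every infinite path, this yields $z_o\le\sum_{v\in\Pi}\eta^{|v|}$ for all large $n$. The sum can be made arbitrarily small when $\br(\T)<1/\eta$.

\section{Strict Gains from Collusion}\label{ap:order}

\subsection{Proof of Theorem \ref{thm:order}}

Lying by a fair coin gives one link the information $1/\Lambda_0<1$. Hence $\Lambda_0\le\Li$. Theorem \ref{thm:sec} with $n=1$ gives $\Li\le\Ls$. If $G=0$, then all $\delta_k$ vanish and the constants coincide. In general, $\delta_0=0$ and $\delta_k<1$ give
\[
\Ls\le\sqrt{\Lambda_0(\Lambda_0+1)}<\Lambda_0+\tfrac12.
\]

Now let $G\ne0$. For positive $y$ we have $\|F(y)\|\le V\|y\|^2$, with strict inequality if $y_+\ne y_-$. So the sequence $(V\|F^k(1,1)\|)^{2^{-k}}$ is nonincreasing. It starts at $V$ and tends to $\Ls$. It drops strictly at the second step, because the coordinates of $F(1,1)$ differ. Thus $\Ls<\Lp$.

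It remains to show that $\Li<\Ls$. For a law $p$ on sign patterns, put $\varphi_p=\E_p[\chi\mid e]$ and $H(p)=\E_p\varphi_p^2$. Differentiating $H$ in the direction from $p$ to the point mass at $s$ gives
\begin{equation}\label{eq:der}
\E_s[\,2\chi\varphi_p-\varphi_p^2\,]-H(p).
\end{equation}

For one link, let $p$ be a minimizing law. It has full support, since pure strategies have $H=1$. Put $A_s=s\,\E_s\varphi_p$ and $B_s=\E_s\varphi_p^2$. Stationarity gives $2A_s-B_s=\eta$ for both signs.

If both $A_s$ were equal to $\eta$, we would have $\varphi_p=\eta g$ and $B_+=B_-$. This would force $\nu_+=\nu_-$, and so $G=0$. Hence $A_s\ne\eta$ for some sign $s$.

On two links, move from $p\otimes p$ toward the pattern $(s,s)$. By (\ref{eq:der}), the derivative is
\begin{equation}\label{eq:gain}
2A_s^2-B_s^2-\eta^2=-2(A_s-\eta)^2<0.
\end{equation}
So two links have $I_{\mathrm{sec}}<\eta^2$. Theorem \ref{thm:sec} now gives $\Ls^{-2}<\eta^2$.

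\subsection{Proof of Theorem \ref{thm:reg}}

Keep $p$ and $s$ from the preceding proof, computed for the reference detector with $d\eta=1$. Divide the tree into blocks of depth two, each with $d^2$ end vertices. Independently in each block, $S$ uses the sign $s$ on every link with probability $\epsilon$. Otherwise she draws the signs independently from $p$. Let $h$ be $\epsilon$ plus the distance from the actual detector to the reference detector.

Suppose that the message at each end vertex $w$ of a block is observed after multiplication by an independent sign with mean $\rho_w\in[-1,1]$. Let $\Psi(\rho)$ be the information about the top of the block in these observations and the block's evidence. For small $h$, every observation has positive probability. So $\Psi$ is smooth jointly in $\rho$, $\epsilon$, and the detector. It is even in each $\rho_w$.

On the $w$th coordinate axis, $\Psi=k_w\rho_w^2$, where
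\[
k_w=\E\bigl[\E[\chi_w\mid\text{block evidence}]^2\bigr]
\]
and $\chi_w$ is the product of the two signs above $w$. Put $k=\sum_wk_w$. At $h=0$, evidence off the path is irrelevant, so $k=d^2\eta^2=1$. Formula (\ref{eq:der}) applies to each $k_w$. Its derivative in $\epsilon$ at $h=0$ is the negative number (\ref{eq:gain}).

Let $\Psi_0$ be $\Psi$ at $h=0$, and put $Q=\Psi-\Psi_0$. By telescoping twice, $Q(\rho)$ minus the sum of its values on the axes is a sum of mixed differences, one for each pair $w\ne w'$. Each difference moves these two coordinates from $0$ to $\rho_w$ and $\rho_{w'}$. By evenness and Taylor's theorem, its absolute value is at most
\[
\rho_w^2\rho_{w'}^2\sup|\partial_w^2\partial_{w'}^2Q|=O(h)\,\rho_w^2\rho_{w'}^2.
\]

By Appendix \ref{ap:tools}, the subtrees below the end vertices supply observations of this form. The $\rho_w$ are observed, independent, and identically distributed, with $\E\rho_w^2=z$ equal to the information of one subtree. The information at the top of the block therefore satisfies
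\[
z'\le\E\Psi_0(\rho)+(k-1)z+O(h)z^2,
\]
with a constant that does not depend on the law of $\rho_w$.

At $h=0$, Lemma \ref{lem:sym} shows that one level sends $z$ to at most $1-(1-z/d)^d\le z-z^2/4$. A second level cannot increase this, so $\E\Psi_0\le z-z^2/4$.

Fix $\epsilon>0$ so small that, at the reference detector, $k<1$ and the $O(h)$ coefficient is below $1/4$. Both conditions persist for nearby detectors. Then $z'\le kz$, so the information tends to zero and $S$ conceals.

Finally, lowering $\alpha$ strictly lowers $\nu_-$. It also strictly lowers $\nu_+$, because
\[
\frac{\partial\ln\nu_+}{\partial\alpha}=\frac1\alpha-\frac1{1-\alpha}+\frac2J>0.
\]
By (\ref{eq:F}) and (\ref{eq:prog}) with $n=1$, this strictly raises $\eta$. So there are detectors with $\Li<d$ arbitrarily close to the reference detector.

\end{document}
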